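# Local Search for k-Means with Outliers: How Much Slack Is Enough?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider ordinary swap-based local search for k-means with z outliers. Its local optima can be arbitrarily poor, and the known remedies modify the search or give it extra centers and large swaps. We ask exactly how much slack the unmodified search needs.

Suppose it exchanges up to $t$ centers at a time, keeps $\lceil\alpha k\rceil$ centers, and discards $\lceil\beta z\rceil$ points, where $\alpha,\beta\ge1$. We prove that if $\alpha\beta\ge t/(t-1)$, then every local optimum is within an absolute constant factor of the optimum with k centers and z outliers. Otherwise no finite factor holds, even on the real line. In particular, double swaps with k centers need exactly twice the outlier budget, and no outlier budget is enough for single swaps.

## 1. INTRODUCTION

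Local search is among the simplest clustering methods with a worst-case guarantee. It maintains k centers and exchanges one of them for another point as long as the cost goes down. For the k-means objective, every solution at which it stops is a constant-factor approximation [6, 10].

**Clustering with outliers.** For noisy data, one evaluates a set of centers after discarding the z points farthest from it. The same search can be run on this trimmed objective, but Friggstad et al. [3] showed that the guarantee is then lost, even if several centers are exchanged at once.

Two remedies keep the trimmed objective. Gupta et al. [7] interleave single swaps with steps that permanently discard z more points. They obtain a constant factor with $O(zk\log(n\Delta))$ outliers, where $n$ is the number of points and $\Delta$ is the aspect ratio. Friggstad et al. [3] obtain a factor of $25+\epsilon$ with exactly z outliers, using $(1+\epsilon)k$ centers and swaps of size $\epsilon^{-O(1)}$.

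The algorithm of [7] changes both the number of outliers and the way the search moves. What happens if we only raise the outlier budget, and leave the search alone?

**Our contributions.** We answer this question for every swap size, allowing extra centers as well. Only the product of the two kinds of slack matters, and for swaps of size $t$ its critical value is $t/(t-1)$. At and above this value the locality gap is at most an absolute constant. Below it the gap is infinite. This has three consequences.

- Double swaps give a constant-factor approximation with k centers and $2z$ outliers, or with $2k$ centers and z outliers. Neither factor of 2 can be lowered.
- With $(1+\epsilon)z$ outliers, or with $(1+\epsilon)k$ centers, the smallest swap size that works is exactly $1+\lceil1/\epsilon\rceil$. The approximation factor does not depend on $\epsilon$.
- Single swaps fail for $k=3$ and $z=2$, however many points they may discard. The guarantee of [7] therefore depends on its modified moves, and not just on its larger budget.

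Our constant is large and we do not optimize it. Other techniques give better ratios (Section 6). The purpose here is to determine when local search itself works.

## 2. BACKGROUND

### 2.1 Notation

Let $U$ be a collection of $n$ points in a metric space with distance $d$. Points may coincide. Centers are drawn from a candidate set $X$, for example $U$ itself or the whole space. For a set $C$ of centers, let $cost_m(C)$ be the sum of the $n-m$ smallest values of $d(v,C)^2$ over $v\in U$. Let OPT be the minimum of $cost_z$ over sets of k centers.

The algorithm uses $K\ge k$ centers and $m$ outliers, where $1\le z\le m<n$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. Quantities defined on points or centers are extended to sets by summation. The notation $O(\cdot)$ hides only absolute constants.

### 2.2 Swaps and local optima

A *$t$-swap* replaces at most $t$ centers by equally many candidates. A set $C$ of $K$ centers is *$(t,\zeta)$-locally optimal* if every $C'$ obtained from it by a $t$-swap satisfies
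$$cost_m(C')\ge(1-\zeta/K)\,cost_m(C).$$
Adding a center never raises the cost. Hence this inequality also holds for $C'=(C\setminus S)\cup T$ whenever $S\subseteq C$, $T\subseteq X$, and $1\le|T|\le|S|\le t$.

The *locality gap* is the supremum of $cost_m(C)/\mathrm{OPT}$ over all instances and all $(t,0)$-locally optimal sets $C$.

## 3. THE ALGORITHM

This section states the algorithm and its guarantees. The lower bound is proved in Section 4 and the upper bound in Section 5.

### 3.1 Local search with a fixed budget

The outliers are always the $m$ points farthest from the current centers, so a discarded point can return later.

**Algorithm 1** LS-Trim$(U,K,m,t,\zeta)$

> $C\leftarrow$ any $K$ candidates
> **while** some $t$-swap gives a set $C'$ with $cost_m(C')<(1-\zeta/K)\,cost_m(C)$ **do** $C\leftarrow C'$
> **return** $C$ and the $m$ points farthest from it

### 3.2 Running time

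Suppose that $X=U$ and that nonzero distances lie in $[1,\Delta]$. The initial cost is at most $n\Delta^2$, and a cost below 1 is zero. There are thus $O(\frac K\zeta\log(n\Delta))$ iterations. Each evaluates $O((nK)^t)$ swaps, in $O(nK)$ time per swap.

### 3.3 Clustering quality

**THEOREM 1.** *There are absolute constants $\zeta>0$ and $\Gamma$ with the following property. If $t\ge2$ and*
$$kz\le\Big(1-\frac1t\Big)Km,$$
*then every $(t,\zeta)$-locally optimal set $C$ has $cost_m(C)\le\Gamma\cdot\mathrm{OPT}$.*

**THEOREM 2.** *If $t\ge1$, $k\ge3$, and*
$$(t-1)\Big\lceil\frac m{k-2}\Big\rceil<t\Big\lfloor\frac z{K-1}\Big\rfloor,$$
*then the locality gap is infinite. This holds for points on the real line, with either $X=U$ or $X=\mathbb R$.*

**COROLLARY 3.** *Fix $\alpha,\beta\ge1$ and $t\ge1$, and let $K=\lceil\alpha k\rceil$ and $m=\lceil\beta z\rceil$. If $(t-1)\alpha\beta\ge t$, the locality gap is at most $\Gamma$ for all k and z. Otherwise it is infinite for some k and z.*

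PROOF. The first claim is Theorem 1. For the second, take k so large that $(t-1)\beta/(k-2)<t/(K-1)$. Theorem 2 then applies for all large z. □

The threshold has a simple explanation. Suppose the outlier budget is filled by distant points, and we want to move a center from a small remote cluster to a place where it is needed. The remote cluster must then be discarded, so some current outliers must be served in its place. A $t$-swap can abandon $t$ remote clusters, but only $t-1$ of its new centers are available to make room for them. The work in Theorem 1 is to show that no metric presents a worse obstacle.

## 4. HARD INSTANCES

PROOF OF THEOREM 2. Let $a=\lceil m/(k-2)\rceil$ and $b=\lfloor z/(K-1)\rfloor\ge1$, and take an integer $W>m$. Place the following blocks on the line, at distance at least $6W$ from one another.

- The *core* has $W$ points at $-1$, $W$ points at $1$, and one point at $0$.
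- Each of $K-1$ *decoys* consists of $b$ coincident points.
- At most $k-2$ *clouds* hold $m$ points in total. Each has at most $a$ points, spaced 4 apart.

Opening centers at $\pm1$ and one in each cloud, and discarding the decoys, shows that $\mathrm{OPT}\le1+16a^2m$. Let $C$ consist of $0$ and one point from each decoy. Then $cost_m(C)=2W$. Since $W$ is arbitrary, it suffices to show that $cost_m(C')\ge2W$ for every $C'$ obtained by a $t$-swap.

Say that a center *serves* a block if it lies within distance $2W$ of it. No center serves two blocks. If unserved blocks contain more than $m$ points, the cost exceeds $2W$. We may therefore assume that they contain at most $m$ points. In particular, the core is served.

Suppose that at least two centers of $C'$ serve the core, and let $i$ be the number of unserved decoys. Then $1\le i\le t$, and at most $i-1$ clouds are served. The hypothesis $(t-1)a<tb$ implies $(i-1)a<ib$. At least $m-(i-1)a+ib>m$ points are then unserved, a contradiction.

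So exactly one center $\xi$ serves the core. Consider $\Phi=\sum_{v\in U}(4-d(v,C')^2)_+$. The core contributes $W(6-2\xi^2)+4-\xi^2$ if $|\xi|\le1$, and at most $4W+4$ otherwise. Each other center has at most $b$ points at distance less than 2. Hence $\Phi\le6W+4+4b(K-1)$. Since $n-m=2W+1+b(K-1)$,
$$cost_m(C')\ge4(n-m)-\Phi\ge2W.\qquad\square$$

For $t=1$, take $k=K=3$, $z=2$, and $W=m^4$. The gap is then $\Omega(n^{1/4})$, although the search discards $\Theta(n^{1/4})$ points and $\Delta$ is polynomial in $n$. For these parameters the outlier bound of [7] is only $O(\log n)$.

## 5. ANALYSIS OF CLUSTERING QUALITY

We now prove Theorem 1. Fix a $(t,\zeta)$-locally optimal set $C$ of cost $A>0$. Let $Z$ be its outliers, and let $I=U\setminus Z$. Fix an optimal solution with centers $C^*$ and outliers $Z^*$.

For a point $v$, let $c(v)\in C$ and $o(v)\in C^*$ be its nearest centers, at squared distances $u_v$ and $w_v$. For $o\in C^*$, let $\pi(o)$ be its nearest center in $C$, and let $\delta(o)=d(o,C)^2$.

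A point of $I\setminus Z^*$ is *common*, and a point of $Z\setminus Z^*$ is a *credit*. Let $y$ be the number of credits. The credits of $o$ are those with $o(v)=o$. We write $a(o)$ for their number and $w(o)$ for the sum of their values $w_v$. Since $z\le m$,
$$|Z^*\setminus Z|\le(z/m)\,y.\tag{1}$$

Define the *loss* of $c\in C$ by
$$\ell(c)=\frac{\zeta A}K+\sum_{v\text{ common},\ c(v)=c}\big(4w_v+4\sqrt{u_vw_v}\big),$$
and put $M=\ell(C)+\mathrm{OPT}>0$. By the Cauchy–Schwarz inequality,
$$M\le\zeta A+5\,\mathrm{OPT}+4\sqrt{A\cdot\mathrm{OPT}}.\tag{2}$$

Our goal is to show that $A=O(M)$, so we assume $A>2M$. Define $\mu>0$ and $\nu$ by
$$\sum_{v\in I}(u_v-\mu)_+=2M,\qquad\nu=M/\mu.$$
Informally, $\mu$ is the value of one more outlier, and any $O(\nu)$ points are negligible.

**FACT 1.** *(i) Every $E\subseteq I$ has $u(E)\le2M+\mu|E|$. (ii) For $\lambda\ge4\mu$, at most $12M/\lambda$ common points have $\delta(o(v))\ge\lambda$.*

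PROOF. Part (i) follows from the definition of $\mu$. A point counted in (ii) has $\lambda\le2u_v+2w_v$, so $(u_v-\mu)_++w_v\ge\lambda/4$. These quantities sum to at most $3M$ over the common points. □

### 5.1 Capture and debts

We will choose a set $N\subseteq C^*$ of *near* centers and call the other optimal centers *far*. The definitions in this subsection, and the lemmas in the next, apply to any choice of $N$.

A center $c\in C$ *captures* $o$ if $o$ is near and $\pi(o)=c$. Let $F$ be the set of *free* centers, those that capture nothing. Put
$$p=|F|,\qquad q=k-|N|,\qquad s=|N|-|\pi(N)|,\qquad r=q+s.$$
Since $p=K-|\pi(N)|$ and $r=k-|\pi(N)|$, we have
$$p\ge(K/k)\,r\ge r.\tag{3}$$
A near center is *lonely* if its captor captures nothing else. At most $2s$ near centers are not lonely.

A *debt* is a point $v\in I$ such that $v\in Z^*$ or $o(v)$ is far. These are the points that we may have to discard when their center closes. Let $D(c)$ be the set of debts with $c(v)=c$, and let $D(S)=\bigcup_{c\in S}D(c)$. Put $b(c)=|D(c)|$ and $\gamma(c)=u(D(c))$.

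Finally, let $h(o)$ be the sum of $(u_v-w_v)_+$ over the points $v\in I$ that have $o(v)=o$ and are not debts. Then
$$A\le\mathrm{OPT}+h(N)+\gamma(C).\tag{4}$$

### 5.2 Local optimality

A pair $(S,T)$ with $S\subseteq C$ and $T\subseteq C^*$ is *admissible* if $1\le|T|\le|S|\le t$ and $T$ contains every center captured by a member of $S$. The *price* of a point $v$ for this pair is $d(v,C')^2$, where $C'=(C\setminus S)\cup T$.

If $o(v)\in T$, the price is at most $w_v$. If $o(v)$ is near, then $C'$ contains $o(v)$ or its captor, so the price is at most
$$\big(\sqrt{w_v}+\sqrt{\delta(o(v))}\big)^2\le2w_v+2\delta(o(v)).\tag{5}$$

**PROPOSITION 4.** *Let $(S,T)$ be admissible.*

*(i) If $R\subseteq Z\cup D(S)$ has at least $b(S)$ points and total price $P$, then $h(T)+\gamma(S)\le\ell(S)+P$.*

*(ii) $\mu\,(a(T)-b(S))\le\ell(S)+w(T)$.*

PROOF. Let $v\in I\setminus D(S)$. If $c(v)\notin S$, its price is at most $u_v$. Otherwise $v$ is common and $o(v)$ is near. Since $\sqrt{\delta(o(v))}\le\sqrt{u_v}+\sqrt{w_v}$, its price is then at most $u_v+4w_v+4\sqrt{u_vw_v}$. In either case the price is also at most $w_v$ when $o(v)\in T$. Thus $I\setminus D(S)$ has total price at most
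$$A-\gamma(S)-h(T)+\ell(S)-\zeta A/K.$$
Adding $R$ gives at least $n-m$ points, and (i) follows from local optimality.

For (ii), assume that $\sigma=a(T)-b(S)$ is positive. Let $E\subseteq I$ have at most $\sigma$ points. The credits of $T$ together with $I\setminus(D(S)\cup E)$ make up at least $n-m$ points. The same price bounds give
$$u(E)\le\ell(S)+w(T)\le M.$$
The points of $I$ with $u_v>\mu$ have total cost at least $2M$, so there are more than $\sigma$ of them. Taking $E$ to consist of $\sigma$ such points proves (ii). □

**LEMMA 5.** *If $L$ is a set of lonely centers with $\delta(o)\le4\mu$, then*
$$h(L)+\gamma(\pi(L))\le5M+10\mu\sum_{o\in L}\big(b(\pi(o))-a(o)\big)_+.$$

PROOF. For $o\in L$ and $c=\pi(o)$, apply Proposition 4(i) to $(\{c\},\{o\})$. Let $R$ consist of the credits of $o$ and $(b(c)-a(o))_+$ points of $D(c)$. Each of the latter has price at most $2u_v+8\mu$. Sum over $L$ and apply Fact 1(i) to the chosen debts. □

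Let $N_0=\{o\in C^*:\delta(o)\le4\mu\}$. The proof now splits according to the number of credits of $N_0$.

### 5.3 Many nearby credits

In this case, a swap that lacks room for its debts can make room by readmitting nearby outliers.

**LEMMA 6.** *If $a(N_0)\ge60\nu$, then $A=O(M)$.*

PROOF. Take $N=N_0$. By (1) and Fact 1(ii), $b(C)\le(z/m)y+3\nu$.

*The test swaps.* The *group* of a captor is the set of centers it captures. If some groups have at least two members, choose among them one with the most credits. Add all far centers to it and call it *special*. A group is *small* if it now has at most $t$ members, and *large* otherwise. Let there be $n_1$ small groups and $n_2$ large groups.

For each small group $T$, one test swap opens $T$ and closes its captor together with a uniformly random set of $|T|-1$ free centers. For each optimal center in no small group, one test swap opens it and closes a uniformly random free center. There are enough free centers because $p\ge q+s$. These swaps are admissible, and their sets $T$ partition $C^*$.

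Let $\omega(c)$ be the expected number of test swaps that close $c$, and let $\phi=\max\{1,(1+1/t)k/K\}$. Then $\phi\le1+1/t$, and the hypothesis of Theorem 1 gives $\phi z/m\le1$.

We claim that $\omega(c)\le\phi$. This is clear for captors. A free center has $\omega(c)=(k-n_1)/p$. Since $k-n_1\ge(t+1)n_2$,
$$\phi p=\phi(K-n_1-n_2)\ge(1+1/t)(k-n_1-n_2)\ge k-n_1.$$

Write $\sigma=a(T)-b(S)$ for each test swap. Proposition 4(ii) gives $\mathbb E\sum\sigma_+\le1.5\nu$. On the other hand,
$$\mathbb E\sum\sigma=y-\sum_c\omega(c)b(c)\ge\sum_c(\phi-\omega(c))b(c)-4.5\nu.$$
Together these yield
$$\mathbb E\sum\sigma_-+\sum_c(\phi-\omega(c))b(c)\le6\nu.\tag{6}$$
Call a test swap *good* if $\sigma_-\le24\nu$. By (6), the expected number of test swaps that are not good is at most $1/4$.

*Making room.* By Lemma 5 and (6), the values $h(T)+\gamma(S)$ sum to $O(M)$ over the swaps of lonely centers. For every other good swap we claim that
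$$h(T)+\gamma(S)\le\ell(S)+w(T)+10\mu\sigma_-,\tag{7}$$
with an additional $2\,\mathrm{OPT}$ on the right if $T$ is the special group. We apply Proposition 4(i), taking for $R$ the credits of $T$ and $\sigma_-$ further points.

If $T$ is the special group, all far centers are open. Choose the further points among the remaining credits and $D(S)\setminus Z^*$. There are enough of them by (1). Each lies outside $Z^*$ and has price at most $2w_v+8\mu$, which proves the claim in this case.

Otherwise it suffices to show that $a(N\setminus T)\ge25\nu$. Indeed, at most $\nu$ credits have $w_v>\mu$, and by (5) every other credit of a near center has price at most $10\mu$. There are three possibilities.

- $T$ is a single far center. Then $a(N\setminus T)\ge60\nu$.
- $T$ is a small group with at least two members. The choice of the special group gives $a(N\setminus T)\ge a(N)/2\ge30\nu$.
- $T=\{o\}$ for a near center $o$ in a large group. That group contains another near center $o'$. By Proposition 4(ii), every free center has $b(c)\ge a(o)-\nu$. Applying (6) to the test swap of $o'$ gives $a(o')\ge a(o)-7\nu$. Hence $a(N\setminus T)\ge(a(N)-7\nu)/2\ge25\nu$.

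*Summing up.* By (6) and (7), the expected sum of $h(T)+\gamma(S)$ over good swaps is $O(M)$. Each optimal center is opened by a good swap with probability at least $3/4$, so $h(N)=O(M)$.

A center with $\omega(c)>1/2$ is closed by at least $1/4$ good swaps in expectation, so these centers contribute $O(M)$ to $\gamma(C)$. By (6), the other centers hold at most $12\nu$ debts, which cost $O(M)$ by Fact 1(i). The lemma follows from (4). □

### 5.4 Few nearby credits

Now assume $a(N_0)<60\nu$. Here we make room by opening far centers.

**Choosing the near centers.** If $y=0$, take $N=C^*$ and $x=0$. Otherwise, let $\lambda$ be the least number such that
$$\lambda\cdot a(\{o:\delta(o)\le\lambda\})\ge240M.$$
Our assumption gives $\lambda>4\mu$. Put $x=240M/\lambda$. By minimality, the set $\{o:\delta(o)<\lambda\}$ has at most $x$ credits. Form $N$ from this set by adding the centers with $\delta(o)=\lambda$ one at a time, stopping just before the number of credits would exceed $x$.

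In both cases the following properties hold.

1. $a(N)\le x\le\min(y,60\nu)$.
2. If $q\ge1$, then $y>0$ and some far center $e$ has $a(N)+a(e)\ge x$.
3. $b(C)\le(z/m)y+x/10$, by (1) and Fact 1(ii).

Give each credit a *tag*, equal to $w_v$ if $o(v)$ is far and to $2w_v+2\delta(o(v))$ if $o(v)$ is near. The tag bounds the price whenever $o(v)$ is near or opened. The tags sum to at most $2\,\mathrm{OPT}+480M=O(M)$.

Put $\hat y=y+x/5$. Property 3, inequality (3), and the hypothesis of Theorem 1 give, for $r\ge1$,
$$\frac{b(F)}p\le\Big(1-\frac1t\Big)\frac{\hat y}r.\tag{8}$$

We first show that almost all debts are spread evenly over the free centers.

**LEMMA 7.** *We have $\mu y=O(tM)$ and $b(C\setminus F)+\sum_{c\in F}(b(c)-y/p)_+=O(\nu)$.*

PROOF. If $q=0$, then $y=a(N)\le60\nu$ and both claims follow. Otherwise fix $c\in F$, and sum Proposition 4(ii) for $(\{c\},\{o\})$ over the far centers $o$. This gives
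$$\frac{y-x}p\le\frac qp\,b(c)+\kappa(c),\qquad\text{where }\kappa(c)=\frac{\ell(c)+\mathrm{OPT}/p}\mu.$$
Note that $\kappa(F)\le\nu$. Summing over $F$ and using (8) yields $y-x\le(1-1/t)\hat y+\nu$. Hence $y/t=O(\nu)$, which is the first claim.

The displayed inequality also shows that $\min(b(c),y/p)\ge(y-x)/p-\kappa(c)$. These minima sum to at least $y-x-\nu$. Subtracting their sum from $b(C)\le y+x/10$ gives the second claim. □

**Cost of a swap.** The next lemma applies when all far centers fit into one swap.

**LEMMA 8.** *Suppose that $T\subseteq C^*$ contains all far centers and that $\tau=|T|$ satisfies $1\le\tau\le\min(t,p)$. Then $h(T)+\frac\tau p\gamma(F)=O(\tau M/p)$.*

PROOF. Let $S$ be a uniformly random set of $\tau$ free centers, and let $j=|D(S)\cap Z^*|$. By (1), $j\le y$ and $\mathbb Ej\le\tau y/p$. Let $R$ consist of the $j$ credits with smallest tags together with $D(S)\setminus Z^*$. Each point of the latter set has price at most $w_v$. The expected price of $R$ is therefore $O(\tau M/p)$. Now take expectations in Proposition 4(i). □

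When the far centers do not all fit, a random swap has enough room only on average. We obtain a swap with enough room by rounding.

**FACT 2.** *Let $\xi\in[0,1]^J$ have an integer sum, and let $f_1,f_2\in\mathbb R^J$. There is $\xi'\in[0,1]^J$ with the same sum such that $f_1\cdot\xi'=f_1\cdot\xi$ and $f_2\cdot\xi'\le f_2\cdot\xi$. Moreover, either $\xi'$ is integral or it has exactly two fractional coordinates, whose sum is 1.*

PROOF. Take a vertex minimizing $f_2$ over the section of the cube defined by the two equations. It has at most two fractional coordinates, and its sum is an integer. □

**LEMMA 9.** *Let $q\ge1$ and $0<\eta\le1/4$. Let integers $\rho,\tau$ with $1\le\rho\le\tau\le\min(t,\rho+1)$ satisfy*

*(a) $1.2(\rho-1)\le q-1$;*

*(b) $\tau\le\lceil(1-\eta)r\rceil$;*

*(c) $\tau(1-1/t)(q+1/5)\le(1-\eta)^2\rho r$.*

*Let $G\ge0$, let $0\le g(c)\le\min(\gamma(c),G)$ for $c\in F$, and let $T_0\subseteq N$ have $\tau-\rho$ members. Then*
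$$h(T_0)+\frac\tau p\,g(F)\le G+O\Big(\frac{(\tau+1/\eta)M}p\Big).$$

PROOF. *The centers to close.* Put $f=\ell-g$ and $F'=\{c\in F:f(c)\le M/(\eta p)\}$. Since $\ell(F)\le M$, we have $|F'|\ge(1-\eta)p$. Thus $|F'|\ge\tau$ by (b) and (3). The mean of $f$ on $F'$ is at most its mean on $F$.

Apply Fact 2 to the constant vector $\tau/|F'|$ on $F'$, with $f_1=b$ and $f_2=f$. If two coordinates are fractional, keep the one with smaller $b$ and drop the other. On $F'$ the values of $f$ lie in $[-G,M/(\eta p)]$. We obtain a set $S$ of $\tau$ free centers with
$$b(S)\le\frac{\tau\,b(F)}{(1-\eta)p},\qquad\ell(S)-g(S)\le\frac\tau p\big(M-g(F)\big)+\frac M{\eta p}+G.\tag{9}$$
Property 3 gives $b(S)\le2\tau y/p$. With $\theta=\rho/(q+1/5)$, inequality (8) and condition (c) also give
$$b(S)\le(1-\eta)\theta\hat y.$$

*The centers to open.* Give weight $1.2\theta$ to $e$ and to the near centers, and weight $\theta$ to the other far centers. By (a) all weights are at most 1. The weights of the far centers sum to $\rho$.

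Set aside the credits of far centers whose tags exceed $\Lambda=2M/(\eta y)$. There are at most $\eta y/2$ of them. Every remaining credit inherits the weight of its center. By Property 2, the total weight of the remaining credits is at least
$$\theta\hat y-0.6\,\theta\eta y\ge(1-\eta)\theta\hat y.$$
Their weighted tag sum is $O(\theta M)$.

Apply Fact 2 to the weights of the far centers. Here $f_1(o)$ is the number of remaining credits of $o$, and $f_2(o)$ is the sum of their tags. This preserves the total weight of the credits and does not increase their weighted tag sum.

Suppose that the result $\xi'$ has fractional coordinates $o_1,o_2$, with $f_1(o_1)\ge f_1(o_2)$. Besides $o_1$, exactly $\rho$ far centers have positive weight. Among these, choose one whose credits have the least total weight. This total is at most $1.2\theta y/\rho$. It is also at most
$$\xi'(o_2)f_1(o_2)\le(1-\xi'(o_1))f_1(o_1).$$
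We can therefore drop the chosen center and move this weight to the remaining credits of $o_1$, with no weight exceeding 1. The weighted tag sum grows by at most $1.2\theta y\Lambda/\rho=O(\theta M/(\eta\rho))$.

In either outcome of Fact 2, all weight now lies on credits of $N\cup T_1$, where $T_1$ is a set of $\rho$ far centers. The weights lie in $[0,1]$ and sum to at least $(1-\eta)\theta\hat y\ge b(S)$. The weighted mean tag is
$$O\Big(\Big(1+\frac1{\eta\rho}\Big)\frac My\Big).$$

Let $R$ consist of the $b(S)$ credits of positive weight with smallest tags. Their mean tag is no larger than the weighted mean. Since $b(S)\le2\tau y/p$ and $\tau\le2\rho$, their tags sum to $O((\tau+1/\eta)M/p)$.

The pair $(S,T_0\cup T_1)$ is admissible. Proposition 4(i) and (9) complete the proof. □

We can now bound the last two terms of (4).

**LEMMA 10.** $\gamma(C)=O(M)$.

PROOF. For $c\in F$, let $g(c)=\min(\gamma(c),\mu y/p)$. Then
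$$\sum_{v\in D(c)}\min(u_v,\mu)\le g(c)+\mu\,(b(c)-y/p)_+.$$
The definition of $\mu$ and Lemma 7 give $\gamma(C)\le g(F)+O(M)$. It remains to bound $g(F)$.

If $q=0$, then $g(F)\le\mu y\le60M$. If $1\le q<t$, apply Lemma 8 to the set of far centers.

If $q\ge t$, apply Lemma 9 with $\rho=\tau=\lceil t/2\rceil$, $\eta=1/(4t)$, and $G=\mu y/p$. Conditions (a) and (b) hold because $t\le q\le r$. Condition (c) follows from
$$(1-1/t)(q+1/5)\le q-\frac q{2t}\le(1-\eta)^2r.$$
We obtain $\tau g(F)\le\mu y+O(tM)$. By Lemma 7, $g(F)=O(M)$. □

**LEMMA 11.** $h(N)=O(M)$.

PROOF. By the two parts of Fact 1, the centers with $\delta(o)>4\mu$ contribute $O(M)$. By Lemmas 5 and 7, so do the lonely centers with $\delta(o)\le4\mu$. At most $2s$ near centers remain. It therefore suffices to assume $s\ge1$ and prove that $h(o)=O(M/s)$ for each $o\in N$.

Suppose first that $q=0$, or that $q<t$ and $s\le4$. Apply Lemma 8 to $o$ together with the far centers. It gives $h(o)=O((q+1)M/p)$. This is $O(M/s)$ because $p\ge q+s$.

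In the remaining case $q\ge1$, and either $q\ge t$ or $s\ge5$. Put
$$\psi=\frac1{t-1}+\frac s{2q},\qquad\rho=\lceil1/\psi\rceil,\qquad\tau=\rho+1,\qquad\eta=\frac s{10r}.$$
Then $\tau\le t$ and $\tau+1/\eta=O(r/s)$. We verify the conditions of Lemma 9.

For (a), if $q=1$ then $s\ge5$, so $\rho=1$. If $q\ge2$, then $s/(2q)\ge s/(4(q-1))$. Either of $q\ge t$ and $s\ge5$ now gives $\psi\ge1.25/(q-1)$, and (a) follows from $\rho-1<1/\psi$.

For (b), condition (a) implies $\tau\le q+1\le\lceil q+0.9s\rceil=\lceil(1-\eta)r\rceil$.

For (c), we have $\tau/\rho\le1+\psi\le\frac t{t-1}(1+\frac s{2q})$. Hence
$$\frac\tau\rho\Big(1-\frac1t\Big)\Big(q+\frac15\Big)\le\Big(1+\frac s{2q}\Big)\Big(q+\frac15\Big)\le q+0.8s=(1-2\eta)r\le(1-\eta)^2r.$$

Lemma 9 with $T_0=\{o\}$, $g=0$, and $G=0$ now gives $h(o)=O(rM/(sp))=O(M/s)$. □

### 5.5 The final step

PROOF OF THEOREM 1. Suppose $A>2M$. If $a(N_0)\ge60\nu$, apply Lemma 6. Otherwise combine Lemmas 10 and 11 with (4). Thus in every case $A\le\Gamma_0M$, for an absolute constant $\Gamma_0\ge2$ that does not depend on $\zeta$.

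Set $\zeta=1/(4\Gamma_0)$. Inequality (2) gives
$$A\le\frac A4+5\Gamma_0\,\mathrm{OPT}+4\Gamma_0\sqrt{A\cdot\mathrm{OPT}}\le\frac A2+(5\Gamma_0+16\Gamma_0^2)\,\mathrm{OPT}.$$
The theorem follows with $\Gamma=10\Gamma_0+32\Gamma_0^2$. □

## 6. OTHER RELATED WORK

The analysis borrows several tools. Test swaps built from groups of captured centers are due to Arya et al. [1]. The nearest-center map and its reassignment bound are from Gupta and Tangwongsan [6]; see also Kanungo et al. [10]. Friggstad et al. [3] balance the outliers that a swap creates against those it reclaims, and our debts and credits extend this accounting. Their gap example, like ours, exploits an exhausted outlier budget.

Wang et al. [12] refined the method of [7] for Euclidean data. They obtain a ratio of $25+\epsilon$ with $O(\frac{zk}\epsilon\log(n\Delta))$ outliers, and a ratio of $9+\epsilon$ with a further factor of k in the outliers.

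Another approach, going back to Charikar et al. [2], replaces the outlier budget by a penalty whose value must be guessed. Guo et al. [5] and Grunau and Rozhoň [4] run local search on the penalized objective. The latter obtain a ratio of $O(1/\epsilon)$ with $(1+\epsilon)z$ outliers. Im et al. [8] instead filter the data before clustering. These methods do not search on the trimmed objective, so Theorem 2 does not apply to them.

Constant factors with no slack are known by other means. Krishnaswamy et al. [11] obtain $53.002+\epsilon$ by iterative rounding. Jiang [9] obtains $9+\epsilon$ by a primal-dual algorithm combined with dynamic programming.

## 7. CONCLUSIONS

We determined how much slack $t$-swap local search needs for k-means with outliers: the product of the center and outlier factors must reach $t/(t-1)$. At this value the locality gap drops from infinity to an absolute constant.

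Two questions remain. First, what is the true gap for double swaps with $2z$ outliers? Second, can the swaps be sampled, so that the same threshold is attained in near-linear time?
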